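# The expectation of a bounded random vector as an exact Tukey median

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean $\bar X$ of $n$ independent observations with expectation $\mu\in\mathbb R^d$ satisfies $f(\mu)\le E(f(\bar X))$ for every convex $f$. With the median in place of the expectation this fails. We show that, for distributions on the unit ball, a small random perturbation restores the inequality exactly. For $n\ge4$ and $Cn^{-2/3}\le\sigma\le1$ we construct a randomized estimator $T$ such that, whatever the distribution on the ball, every hyperplane through $\mu$ halves the law of $T$. Except with probability at most $C/(n^2\sigma^3)$, it equals $\bar X+\sigma Z$ with $Z$ standard normal. The constant $C$ does not depend on the dimension.

*Key words:* Jensen's inequality; Tukey median; Halfspace symmetry; Median unbiased estimation

## 1 Introduction

If $T$ is an unbiased estimator of $\mu\in\mathbb R^d$, Jensen's inequality gives $f(\mu)\le E(f(T))$ for all convex $f$. Its counterpart for the set $Med$ of univariate medians reads

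$$f(\mu)\le\inf Med(f(T))\quad\text{for all convex } f:\mathbb R^d\longrightarrow\mathbb R. \tag{1}$$

If $T$ has a positive density, (1) holds precisely when $\mu$ has depth $1/2$ in the sense of Tukey (1975).

Merkle (2005) proved Jensen's inequality for medians on the line. Kwiecien and Gather (2007) studied it for the Tukey median and singled out the condition $\delta_{min}=1/2$, which says that some point has depth at least $1/2$. Such a condition is indispensable, also for their inequality (23), which is stated without it. Indeed, the uniform distribution on the triangle with vertices $(0,0),(1,0),(0,1)$ has Tukey median $(1/3,1/3)$, while its first coordinate has median $1-1/\sqrt2<1/3$. For general distributions, Merkle (2010) replaces the median of $f$ by a higher quantile.

We ask whether the condition can be *enforced*. Given a sample from an unknown and possibly skew distribution, can one perturb the sample mean slightly, so that the expectation becomes its Tukey median, with depth exactly $1/2$? A bias correction will not do, since a shift acts linearly on directions, whereas skewness is cubic.

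Exactly median unbiased estimators are classical for a single parameter of an exponential family, see Pfanzagl (1979). For the mean of a bounded real variable, Schlag (2006) obtains exact unbiased tests by randomly rounding the data to two values, and Romano and Wolf (2000) give conservative but efficient intervals. In regular parametric models, Kenne Pagui et al. (2017) and Benussi et al. (2026) reduce the median bias to $O(n^{-3/2})$, for the coordinates and for one chosen functional, respectively. Median bias in all directions at once governs the convex hull confidence regions of Kuchibhotla et al. (2021), and Jain and Kuchibhotla (2023) call it the Tukey median bias. None of these papers removes it for an unknown asymmetric multivariate distribution.

We remove it for all distributions on the unit ball, at every sample size $n\ge4$. The perturbation can be made $o_P(n^{-1/2})$ in each direction, uniformly in the distribution and in the dimension. Thus $d$ may be arbitrarily large compared with $n$.

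Section 2 introduces signed kernels that are exactly unbiased and bounds their negative parts. Section 3 combines them into a probability kernel, and gives applications and lower bounds. Section 4 lists what remains open.

## 2 Notation and preliminaries

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. Let $X_1,\dots,X_n$ be independent with distribution $P$ and expectation $\mu$. An estimator is a Markov kernel from samples to $\mathbb R^d$. The depth of a point is the infimum of the probabilities of the closed halfspaces containing it, and the Tukey medians are the deepest points.

**Definition 2.1** *An estimator $T$ is Tukey unbiased if, for every distribution $P$ on $\mathbb B$,*

$$\Pr(u\cdot(T-\mu)>0)=1/2\quad\text{for all }u\ne0. \tag{2}$$

**Lemma 2.1** *Let $T$ have an everywhere positive density. Then (1) and (2) are equivalent, and they imply that $\mu$ is the only Tukey median of $T$.*

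**Proof.** Assume (2). Then $\mu$ has depth $1/2$, and every closed halfspace that misses $\mu$ has probability less than $1/2$. So all other points have smaller depth. If $y<f(\mu)$, the closed convex set $\{f\le y\}$ lies in such a halfspace, and $y$ is not a median of $f(T)$. Conversely, (1) for $f(t)=\pm u\cdot t$ gives (2). □

From now on we fix $n\ge4$ and $\sigma>0$ with

$$\varepsilon:=\frac{1+\sigma}{n^2\sigma^3}\le c, \tag{3}$$

where $c>0$ is a sufficiently small absolute constant. In particular $(n\sigma)^{-2}\le\varepsilon$. The letters $C,C_1,\dots$ denote absolute constants, at least $1$, that do not depend on $c$. The value of $C$ may change from line to line.

For $x=(x_1,\dots,x_N)\in\mathbb B^N$ with mean $\bar x$, put

$$V(x):=N^{-2}\sum_j(x_j-\bar x)(x_j-\bar x)^\top .$$

We write $x^J$ for the sample with the entries indexed by $J$ deleted, and $\bar x^J$ for its mean. For a matrix $V$, let $V:\nabla^2$ be the operator $\sum_{k,l}V_{kl}\,\partial^2/\partial t_k\partial t_l$. For $s\ge1$ we use the two functions

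$$\beta_0(s):=s-1,\qquad \beta_1(s):=\kappa(2s-\sqrt s),\qquad\kappa:=2^{14}.$$

With $\beta\in\{\beta_0,\beta_1\}$ we associate $\lambda:=s\beta'-\beta$. It equals $1$ for $\beta_0$ and $\kappa\sqrt s/2$ for $\beta_1$.

**Definition 2.2** *Let $G\succeq\sigma^2\mathrm{Id}$ be a symmetric matrix, and let $\gamma_s(x,G)$ be the normal density with mean $\bar x$ and covariance $sG+\beta(s)V(x)$. For $N\ge3$, with $\gamma_i:=\gamma_s(x^i,G)$, define*

$$g_s(x,G):=\frac1N\sum_i\gamma_i,$$

$$R_s(x,G):=\frac1N\sum_i\Big[\lambda V(x^i):\nabla^2\gamma_i-(x_i-\bar x^i)\cdot\nabla\gamma_i\Big].$$

*For the distribution function $W$ of a probability measure on $[1,\infty)$, define*

$$L(x,G):=\int g_s(x,G)\,dW(s)+\int_1^\infty R_s(x,G)\,W(s)\,\frac{ds}{2s}. \tag{4}$$

These are functions of $t\in\mathbb R^d$. All covariances are at least $s\sigma^2\mathrm{Id}$, and $\lambda\le\kappa\sqrt s$. For fixed $d$ and $\sigma$, the $L^1$ norm and the supremum of $|R_s|$ are therefore $O(s^{-1/2})$, uniformly in $x$ and $G$. So (4) converges absolutely, and Fubini's theorem applies below.

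**Remark 2.1** The $i$-th summand of $L$ is affine in $x_i$. Sums of this kind occur in the description of unbiased estimators of zero by Hoeffding (1977). Leaving out one observation and integrating along an Ornstein–Uhlenbeck type flow are devices from Stein's method, cf. Barbour (1990).

The first lemma shows that $L$ would solve our problem if it were nonnegative.

**Lemma 2.2** *We have $\int L(x,G)\,dt=1$. If $G$ is fixed and $X=(X_1,\dots,X_N)$ is a sample from a distribution on $\mathbb B$, then for every halfspace $H=\{t\,;\,u\cdot(t-\mu)>0\}$,*

$$E\int_HL(X,G)\,dt=1/2.$$

**Proof.** The first claim holds because $\int R_s\,dt=0$. For the second, consider the $i$-th summand and condition on $X^i=x^i$. Taking the expectation replaces $x_i$ by $\mu$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put

$$D:=u\cdot(\bar x^i-\mu),\qquad v_0:=u^\top V(x^i)u,\qquad v(s):=s\,u^\top Gu+\beta(s)v_0 .$$

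Then $sv'=v+\lambda v_0$, and $\Psi(s):=\int_H\gamma_i\,dt=\Phi(D/\sqrt v)$. Differentiating this probability with respect to the covariance and the mean gives

$$\int_H\Big[\lambda V(x^i):\nabla^2\gamma_i-(\mu-\bar x^i)\cdot\nabla\gamma_i\Big]dt=-\frac{D(\lambda v_0+v)}{v^{3/2}}\,\varphi\Big(\frac D{\sqrt v}\Big)=2s\Psi'(s).$$

Hence the conditional expectation is

$$\int\Psi\,dW+\int_1^\infty\Psi'W\,ds=\lim_{s\to\infty}\Psi(s)=1/2.\qquad\square$$

For $\beta_0$ the two parts of $R_s$ nearly cancel. We need a pointwise bound for the remainder. Comparing it with a normal density that is wider in all directions would cost a factor exponential in $d$. We therefore widen only in the direction of one observation, which is then dropped from the sample.

**Lemma 2.3** *Let $\beta=\beta_0$ and $\max(4,n/2)\le N\le n$. Then*

$$|R_s(x,G)|\le C_1\varepsilon\,s^{-1/2}\,\frac1N\sum_ig_s\big(x^i,\,G+\sigma^2x_ix_i^\top\big).$$

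**Proof.** Fix $t$. Put $\tau:=\sigma\sqrt s$ and $\delta:=1/(N\sigma)$, so that $\delta^2\le4c$. Let $\gamma:=\gamma_s(x,G)$, let $A$ be its covariance, and set

$$p:=A^{-1}(t-\bar x),\qquad z_j:=x_j-\bar x,\qquad \xi_j:=\tau\,x_j\cdot p,$$

$$q:=\frac1N\sum_j\xi_j^2,\qquad \omega_j:=(1+\xi_j^2+q)^{1/2}.$$

Then $|z_j|\le2$, $\tau|z_j\cdot p|\le2\omega_j$ and $N^{-1}\sum_k(\tau z_k\cdot p)^2\le q$.

*Step 1: deleting one or two observations.* Let $|J|\in\{1,2\}$, $N':=N-|J|$ and $\omega_J:=\max_{j\in J}\omega_j$. The density $\gamma_s(x^J,G)$ has mean $\bar x-h$ and covariance $A+\Delta_J$, where

$$h=\frac1{N'}\sum_{j\in J}z_j,\qquad \Delta_J=\beta\Big[\Big(\frac1{N'^2}-\frac1{N^2}\Big)\sum_kz_kz_k^\top-\frac1{N'^2}\sum_{j\in J}z_jz_j^\top-\frac{hh^\top}{N'}\Big].$$

We have $1/(N\tau)\le\delta$ and $\beta/(N\tau)^2\le\delta^2$. With $\|\cdot\|_1$ the trace norm, it follows that

$$|h|\le C\delta\tau,\qquad |h\cdot p|\le C\delta\omega_J,\qquad \|\Delta_J\|_1\le C\delta^2\tau^2,$$

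$$|\Delta_Jp|\le C\delta^2\tau\omega_J,\qquad |p^\top\Delta_Jp|\le C\delta^2\omega_J^2 .$$

For $0\le r\le1$ let $\gamma_{J,r}$ be the normal density with mean $\bar x-rh$ and covariance $A_r:=A+r\Delta_J$. By convexity, $A_r\succeq\tau^2\mathrm{Id}$. With $\rho:=r(h-\Delta_Jp)$ we have

$$p_{J,r}:=A_r^{-1}(t-\bar x+rh)=p+A_r^{-1}\rho,$$

$$(t-\bar x+rh)\cdot p_{J,r}=(t-\bar x)\cdot p+2r\,h\cdot p-r\,p^\top\Delta_Jp+\rho^\top A_r^{-1}\rho .$$

Moreover, $|\frac d{dr}\log\det A_r|\le\|\Delta_J\|_1/\tau^2$. So for $c$ small,

$$\tau|p_{J,r}-p|\le\frac{\omega_J}8,\qquad\Big|\log\frac{\gamma_{J,r}(t)}{\gamma(t)}\Big|\le\frac{\omega_J^2}{128}. \tag{5}$$

Write $\partial_j:=z_j\cdot\nabla$ and $F_j:=\exp(\omega_j^2/64)$. For $k\le4$, the quotient $\tau^k\partial_{j_1}\cdots\partial_{j_k}\gamma_{i,r}/\gamma_{i,r}$ is a polynomial of degree at most $k$, with bounded coefficients, in the numbers $\tau z_{j_l}\cdot p_{i,r}$. Hence (5) gives

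$$|\partial_{j_1}\cdots\partial_{j_k}\gamma_{i,r}(t)|\le C\tau^{-k}(F_i+F_{j_1}+\dots+F_{j_k})\,\gamma(t). \tag{6}$$

*Step 2: cancellation.* We have $x_i-\bar x^i=Nz_i/(N-1)$, $\sum_i\partial_i=0$, and

$$\mathcal V_i:=V(x^i):\nabla^2=\frac1{(N-1)^2}\Big(\sum_j\partial_j^2-\frac N{N-1}\partial_i^2\Big).$$

Since $\lambda=1$, these identities yield

$$R_s=-\frac{\sum_j\partial_j^2\gamma}{(N-1)^3}+\frac1N\sum_i\mathcal V_i(\gamma_i-\gamma)-\frac1{N-1}\sum_i\partial_i\Big(\gamma_i-\gamma-\frac{\partial_i\gamma}{N-1}\Big). \tag{7}$$

Let $\mathcal D_i:=\partial_i/(N-1)+\frac12\Delta_i:\nabla^2$. Then $\frac d{dr}\gamma_{i,r}=\mathcal D_i\gamma_{i,r}$, and therefore

$$\gamma_i-\gamma=\int_0^1\mathcal D_i\gamma_{i,r}\,dr,$$

$$\gamma_i-\gamma-\frac{\partial_i\gamma}{N-1}=\int_0^1\Big[\tfrac12\Delta_i:\nabla^2+\frac{1-r}{N-1}\,\partial_i\mathcal D_i\Big]\gamma_{i,r}\,dr .$$

Here $\Delta_i:\nabla^2=O(\beta N^{-3})\sum_j\partial_j^2+O(\beta N^{-2})\,\partial_i^2$. After insertion in (7), only derivatives of order at most four occur, and every index is averaged over $\{1,\dots,N\}$. With $\bar F:=N^{-1}\sum_jF_j$, (6) and $1+\beta=s$ give

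$$|R_s(t)|\le C\Big(\frac1{N^2\tau^2}+\frac{1+\beta}{N^2\tau^3}+\frac\beta{N^3\tau^4}\Big)\bar F\gamma(t)\le C\varepsilon s^{-1/2}\bar F\gamma(t). \tag{8}$$

*Step 3: widening.* Let $J=\{i,j\}$ with $j\ne i$. Replacing $G$ by $G_i:=G+\sigma^2x_ix_i^\top$ adds $\tau^2x_ix_i^\top$ to the covariance of $\gamma_{J,1}$. By the Sherman–Morrison formula, this multiplies $\gamma_{J,1}(t)$ by

$$(1+\ell)^{-1/2}\exp\frac{(\tau x_i\cdot p_{J,1})^2}{2(1+\ell)},\qquad \ell:=\tau^2x_i^\top A_1^{-1}x_i\le1 .$$

By (5), $(\tau x_i\cdot p_{J,1})^2\ge\xi_i^2/2-\omega_J^2/64$. Using (5) once more, we get

$$\gamma_s(x^J,G_i)(t)\ge2^{-1/2}\exp\Big(\frac{\xi_i^2}8-\frac{\omega_i^2+\omega_j^2}{64}\Big)\gamma(t).$$

The average of $\omega_j^2$ over $j\ne i$ is at most $1+3q$. By convexity of the exponential,

$$g_s(x^i,G_i)(t)\ge C^{-1}\exp\big((7\xi_i^2-4q)/64\big)\gamma(t).$$

Let $\Lambda:=N^{-1}\sum_i\exp(\xi_i^2/64)$, so that $\Lambda\ge e^{q/64}\ge1$. The average of the last bound over $i$ is at least $C^{-1}\Lambda^7\Lambda^{-4}\gamma(t)$. On the other hand, $\bar F\le2\Lambda^2$. Together with (8), this proves the lemma. □

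Lemma 2.3 passes the error on to a smaller sample. To end this process we need one kernel that is nonnegative by itself, however inaccurate. This is the purpose of $\beta_1$.

**Lemma 2.4** *Let $\beta=\beta_1$ and $\max(3,n/2)\le N\le n$. Then*

$$R_s(x,G)\ge-C_2Ns^{-1/2}g_s(x,G).$$

**Proof.** Put $m:=N-1$. Then $m\ge\max(2,n/3)$, and for $c$ small,

$$8\kappa/(m\sigma)^2\le1. \tag{9}$$

Fix $t$ and write $\nabla\gamma_i=-p_i\gamma_i$. For a pair $i\ne j$ let $o:=\bar x^{\{i,j\}}$ and

$$w:=\frac{x_j-o}m,\qquad w':=\frac{x_i-o}m,\qquad b:=\frac{m-1}m\,\beta\in[\kappa s/2,\,2\kappa s],$$

$$B:=sG+\frac\beta{m^2}\sum_{k\ne i,j}(x_k-o)(x_k-o)^\top .$$

Then $\gamma_i$ has mean $o+w$ and covariance $B+bww^\top$. The same holds for $\gamma_j$ with $w'$ in place of $w$. Summing over $j\neq i$, with $w,w'$ depending on $j$, we have

$$x_i-\bar x^i=\sum_{j\ne i}(w'-w),\qquad V(x^i)=\Big(\frac{m-1}m\Big)^2\sum_{j\ne i}ww^\top .$$

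By (9), $\lambda|w|^2/(s\sigma^2)\le s^{-1/2}$. Hence

$$R_s\ge\frac1N\sum_{i\ne j}\gamma_i\,(Y_{ij}-s^{-1/2}),\qquad Y_{ij}:=(w'-w)\cdot p_i+\frac\lambda4(w\cdot p_i)^2 . \tag{10}$$

We bound the terms $(i,j)$ and $(j,i)$ together. Put $r:=b^{-1/2}\le s^{-1/2}$ and

$$a:=\sqrt b\,w^\top B^{-1}(t-o),\qquad a':=\sqrt b\,w'^\top B^{-1}(t-o),$$

$$\ell:=b\,w^\top B^{-1}w,\qquad \ell':=b\,w'^\top B^{-1}w .$$

By (9), $0\le\ell\le1$ and $|\ell'|\le1$. From $(B+bww^\top)p_i=t-o-w$ we obtain

$$\nu:=\sqrt b\,w\cdot p_i=\frac{a-r\ell}{1+\ell},\qquad\sqrt b\,w'\cdot p_i=a'-\ell'(r+\nu).$$

Now $\lambda/(4\sqrt b)\ge\sqrt\kappa/(8\sqrt2)\ge9$, and $a^2\le(2|\nu|+1)^2\le8\nu^2+2$. Therefore

$$\sqrt b\,Y_{ij}\ge9\nu^2-2|\nu|-1-|a'|\ge a^2-|a'|-4. \tag{11}$$

Let $\gamma_*$ be the normal density with mean $o$ and covariance $B$. At the point $t$,

$$\frac{\gamma_i}{\gamma_*}=(1+\ell)^{-1/2}\exp\Big(ra-\frac{r^2\ell}2+\frac{(a-r\ell)^2}{2(1+\ell)}\Big)\in\big[C^{-1}e^{a^2/8},\,Ce^{a^2}\big]. \tag{12}$$

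The bounds in (11) and (12) also hold for $Y_{ji}$ and $\gamma_j$, with $a$ and $a'$ interchanged. We claim that

$$\gamma_i\,(a^2-|a'|)+\gamma_j\,(a'^2-|a|)\ge-C(\gamma_i+\gamma_j). \tag{13}$$

By symmetry we may assume $|a|\le|a'|$. Then $a'^2-|a|\ge|a'|-1$. By (12) there is an absolute constant $C_0$ such that $|a'|>4|a|+C_0$ implies $\gamma_j\ge\gamma_i$. In that case the left side of (13) is at least $-\gamma_j$. Otherwise $a^2-|a'|\ge a^2-4|a|-C_0\ge-4-C_0$, and (13) holds again.

By (11) and (13), $\gamma_iY_{ij}+\gamma_jY_{ji}\ge-Cs^{-1/2}(\gamma_i+\gamma_j)$. Summing over the pairs in (10) completes the proof. □

## 3 The main theorem and examples

We now add up kernels of the form (4) in such a way that each covers the negative part of the previous one.

**Theorem 3.1** *There are absolute constants $c,C>0$ with the following property. Let $d\ge1$, $n\ge4$ and $\sigma>0$ satisfy $\varepsilon=(1+\sigma)/(n^2\sigma^3)\le c$. Then there is a randomized estimator $T$, based on $n$ observations in $\mathbb B$, such that:*

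*a) $T$ is Tukey unbiased. For every distribution $P$ on $\mathbb B$, the expectation $\mu$ is the only Tukey median of $T$, and*

$$f(\mu)\le\inf Med(f(T))\quad\text{for every convex }f:\mathbb R^d\longrightarrow\mathbb R.$$

*b) For every sample $x\in\mathbb B^n$, the conditional law of $T$ is within total variation distance $C\varepsilon$ of $\mathcal N(\bar x,\sigma^2\mathrm{Id})$.*

**Proof.** With $\beta=\beta_0$, define

$$Q(x,G):=\frac12\int_1^\infty s^{-3/2}g_s(x,G)\,ds,\qquad Q^*(x,G):=\frac1N\sum_iQ\big(x^i,G+\sigma^2x_ix_i^\top\big).$$

Put $\eta:=C_1\varepsilon$. We use three instances of (4).

Let $L_a$ correspond to $\beta_0$ and $W\equiv1$, the unit mass at $s=1$. Let $L_b$ correspond to $\beta_0$ and $W(s)=1-s^{-1/2}$. By Lemma 2.3,

$$L_a\ge g_1-\eta Q^*,\qquad L_b\ge Q-\eta Q^*, \tag{14}$$

where $g_1$ is formed with $\beta_0$.

Let $L_c$ correspond to $\beta_1$ and $W(s)=\exp(-2C_2Ns^{-1/2})$. This distribution has an atom at $1$, and $W'=C_2Ns^{-3/2}W$ for $s>1$. Write $\tilde g_s$ for $g_s$ formed with $\beta_1$. Lemma 2.4 gives

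$$L_c\ge\frac{C_2N}2\int_1^\infty s^{-3/2}\,W\tilde g_s\,ds\ge\frac{e^{-2C_2N}}2\int_1^\infty s^{-3/2}\,\tilde g_s\,ds .$$

Passing from $\beta_0$ to $\beta_1$ keeps the mean of $\gamma_i$ and enlarges its covariance. By (9), the logarithm of the determinant grows by at most

$$\frac{\beta_1\operatorname{tr}V(x^i)}{s\sigma^2}\le\frac{2\kappa}{(N-1)\sigma^2}\le N .$$

So each $\gamma_i$ is multiplied pointwise by at least $e^{-N}$. With $C_3:=2C_2+1$ we obtain

$$L_c\ge e^{-C_3n}Q. \tag{15}$$

Now let $x\in\mathbb B^n$ and $k:=\lceil n/2\rceil-1$. Then $k\ge n/4$ and $n-k\ge\max(3,n/2)$. For any of the above functions $F$, let $F^{(j)}$ be the average of

$$F\Big(x^J,\ \sigma^2\mathrm{Id}+\sigma^2\sum_{i\in J}x_ix_i^\top\Big)$$

over all $J\subset\{1,\dots,n\}$ with $|J|=j$. Note that $(Q^*)^{(j)}=Q^{(j+1)}$. Define

$$K:=L_a^{(0)}+\sum_{j=1}^{k-1}\eta^jL_b^{(j)}+\eta^ke^{C_3n}L_c^{(k)} .$$

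The lower bounds (14) and (15) telescope, and leave

$$K\ge g_1^{(0)}>0. \tag{16}$$

By Lemma 2.2, the integral of $K$ is

$$M:=1+\sum_{j=1}^{k-1}\eta^j+\eta^ke^{C_3n},$$

which does not depend on $x$. We let $T$ have conditional density $K/M$.

Given $(X_i)_{i\in J}$, the matrix $\sigma^2\mathrm{Id}+\sigma^2\sum_{i\in J}X_iX_i^\top$ is fixed, and $X^J$ is still a sample from $P$. So Lemma 2.2 applies to each term of $K$, and $T$ satisfies (2). By (16), $T$ has a positive density. Lemma 2.1 now gives a).

For b), take $c$ so small that $\eta e^{4C_3}\le1/2$. Since $n\le4k$,

$$M\le1+\sum_{j=1}^k(\eta e^{4C_3})^j\le1+C\varepsilon .$$

By (16), $K/M$ is within total variation distance $1-1/M\le C\varepsilon$ of $g_1^{(0)}$. As $\beta_0(1)=0$, the latter is the average of the densities of $\mathcal N(\bar x^i,\sigma^2\mathrm{Id})$. The shifts $\bar x^i-\bar x$ sum to zero and have length at most $2/(n-1)$. By Taylor's formula, this average is within $C/(n\sigma)^2\le C\varepsilon$ of $\mathcal N(\bar x,\sigma^2\mathrm{Id})$. □

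The first example shows that exactness costs nothing to first order.

**Example 3.1** *For all sufficiently large $n$, the choice $\sigma=n^{-5/8}$ gives a Tukey unbiased estimator $T$ with*

$$\sqrt n\;u\cdot(T-\bar X)\longrightarrow0\quad\text{in probability,}$$

*uniformly in the dimension, the distribution on $\mathbb B$ and the choice of the unit vector $u$. For fixed $d$ and $P$, $\sqrt n(T-\mu)$ has the same normal limit as $\sqrt n(\bar X-\mu)$.*

**Proof.** Here $\varepsilon\le2n^{-1/8}$. By b) and a maximal coupling, there is a standard normal vector $Z$, independent of the sample, such that $\sqrt n(T-\bar X)=n^{-1/8}Z$ except with probability at most $Cn^{-1/8}$. □

Next we use a result of Rousseeuw and Struyf (2004): if every open halfspace with $\mu$ on its boundary has probability $1/2$, then the law of $(T-\mu)/|T-\mu|$ is symmetric about the origin. It makes the coverage of the convex hull regions of Kuchibhotla et al. (2021) exact and distribution-free.

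**Example 3.2** *Let $T_1,\dots,T_k$ be the estimators of Theorem 3.1, computed independently from $k$ samples of size $n$. For every $P$ on $\mathbb B$ and every convex $f:\mathbb R^d\longrightarrow\mathbb R$,*

$$\Pr\big(f(\mu)\le\max_jf(T_j)\big)\ge1-2^{-k},$$

$$\Pr\big(\mu\in\operatorname{conv}\{T_1,\dots,T_k\}\big)=1-2^{1-k}\sum_{j=0}^{d-1}\binom{k-1}j .$$

**Proof.** The inequality follows from (1) and independence. The directions of the vectors $T_j-\mu$ are independent, symmetric, and almost surely in general position. By Wendel (1962), such directions lie in a common hemisphere with probability $2^{1-k}\sum_{j<d}\binom{k-1}j$. Up to a null set, this is the event that the hull misses $\mu$. □

The last two examples mark the limits of the theorem. Boundedness cannot be dropped, and accuracy in each direction cannot be replaced by dimension-free accuracy in norm.

**Example 3.3** *If $S\subset\mathbb R^d$ is unbounded, no estimator satisfies (2) for all two-point distributions on $S$. Moreover, if $P$ is the unit mass at $0$, every Tukey unbiased estimator satisfies*

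$$\Pr\big(|T|\ge\sqrt d/(8n)\big)\ge1/3 .$$

**Proof.** Let $\Pi$ be the law of $T$ when all observations equal $y_0$. Put mass $1/(4n)$ on a point $y\neq y_0$ and the rest on $y_0$. The sample contains $y$ with probability at most $1/4$. So (2), with $u=(y-y_0)/|y-y_0|$, forces

$$\Pi\big(u\cdot(t-y_0)>|y-y_0|/(4n)\big)\ge1/4 .$$

This cannot hold as $|y|\to\infty$.

For the second claim take $y_0=0$ and $y=\pm e_j$, where $e_1,\dots,e_d$ is the standard basis. Under $\Pi$, each coordinate exceeds $1/(4n)$ in absolute value with probability at least $1/2$. Hence, with probability at least $1/3$, at least $d/4$ coordinates do so. □

Theorem 3.1 permits $\sigma$ of order $n^{-2/3}$. In high dimensions, no such theorem holds below the order $n^{-3/4}$.

**Example 3.4** *Let $d\ge n$ and $\sigma>0$. Suppose that a Tukey unbiased estimator has, for every sample, a conditional law within total variation distance $1/4$ of $\mathcal N(\bar x,\sigma^2\mathrm{Id})$. Then $1+n^2\sigma^2\ge c'\sqrt n$ for an absolute constant $c'>0$.*

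**Proof.** Put $\alpha:=1+n^2\sigma^2$, and assume $\alpha<c'\sqrt n$ with $c'\le1/3$. Then $k:=\lceil n/\alpha\rceil$ satisfies $3\le k\le\min(n,2n/\alpha)$. Let $P$ be uniform on $e_1,\dots,e_k$, and let $\psi(y):=\sum_{j\le k}y_j^3$. As $\psi$ is odd and homogeneous, the symmetry of the direction of $T-\mu$ gives

$$\Pr(\psi(T-\mu)>0)\le1/2 .$$

Let $U:=n(\bar X+\sigma Z-\mu)$, with $Z$ standard normal and independent of the sample. For $j\le k$, $U_j$ is the sum of a centred binomial and an independent normal variable, both with variance at most $\alpha$. Hence $E(U_j^6)\le C\alpha^3$ and

$$E(\psi(U))=n(1-1/k)(1-2/k)\ge2n/9 .$$

We use the inequality of Efron and Stein (1981) in the form of Steele (1986). It bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. Resampling $Z_j$, $j\le k$, contributes at most $C\alpha^3$.

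For $X_i=e_j$ and $U':=U-X_i$ we have $\psi(U)-\psi(U')=3U_j'^2+3U_j'+1$. Since $U'$ is independent of $X_i$, resampling $X_i$ contributes at most $C\alpha^2$. Thus

$$\operatorname{Var}\psi(U)\le C(k\alpha^3+n\alpha^2)\le Cn\alpha^2 .$$

For small $c'$, Chebyshev's inequality gives $\Pr(\psi(U)>0)>3/4$. Then $\Pr(\psi(T-\mu)>0)>1/2$, a contradiction. □

## 4 Discussion

Jensen's inequality for the Tukey median needs a symmetry that most distributions lack. For observations in a known ball, we have shown that randomization can supply this symmetry exactly, with the centre at the unknown expectation. In each direction the resulting estimator is asymptotically equivalent to the sample mean, uniformly in the dimension.

Two quantitative questions remain. The smallest normal perturbation for which a dimension-free statement like Theorem 3.1 holds has order between $n^{-3/4}$ and $n^{-2/3}$. In the Euclidean norm, our perturbation typically has order $\sqrt d\,n^{-2/3}$ at best, while Example 3.3 only requires order $\sqrt d/n$.

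Theorem 3.1 is an existence result, and its constants are far too large for practical use. The mixtures used for the correction have tails of Cauchy type, and we make no claim about the moments of $T$. It would be useful to have a version with light tails that is also easy to simulate.
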